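\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\mathbf{tr}}
\allowdisplaybreaks

\begin{document}
\title{Almost Global Leader-follower Attitude Synchronization on $\mathrm{SO}(3)$ over Every Connected Undirected Graph with Graph-independent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Feng and Tayebi recently gave a smooth observer-based scheme on $\SO$ that synchronizes rigid bodies to a time-varying reference attitude when the communication graph, leader included, is a tree. We show that the same observer works on every connected undirected graph if its constant gain matrices follow an explicit rule. The rule uses only the indices of the two agents on each link, so neither the graph nor the number $N$ of followers has to be known. One-way edges are also allowed if they lie on no directed cycle. As in their work, the reference has bounded angular velocity, and its acceleration obeys a known linear model without exponentially growing modes. The closed loop is almost globally asymptotically stable and locally exponentially stable for all positive scalar gains. The torque need not cancel the gyroscopic term, which settles a question that they left open. Under the rule, the ratio of the largest gain to the smallest is at most $N^{(1+o(1))N}$. We prove that, for this observer, every graph-independent choice of gain matrices with bounded condition numbers needs a ratio of $N^{\Omega(N)}$. For a known undirected graph, a ratio nearly linear in the number of links suffices.
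\end{abstract}

\section{Introduction}

Formations of spacecraft and aerial vehicles often have to hold a common orientation while each vehicle communicates with only a few neighbors. In the leader-follower form of this problem, a virtual leader prescribes the orientation and only some agents have access to it. Redundant links protect such a network against failures. They also create cycles, and cycles are a basic difficulty for synchronization on $\SO$.

Many designs avoid the geometry of $\SO$. Quaternion-based distributed observers estimate the leader's attitude in $\mathbb{R}^4$ \cite{CH,GR}, and they can tolerate switching graphs \cite{LH}. In leaderless problems, auxiliary variables in an ambient vector space serve the same purpose \cite{SS}. Other designs keep rotation matrices and give up continuity. Examples are the hybrid leaderless law for trees in \cite{BBT} and the tracking scheme of \cite{BIT}, which depends discontinuously on the initial conditions.

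Smooth designs whose attitude variables stay on $\SO$ face two obstructions. First, continuous time-invariant feedback cannot stabilize an attitude globally \cite{BB}, so the natural goal is almost global stability. Second, gradient-type couplings with equal gains have stable twisted states on long cycles \cite{Markdahl}. For leaderless kinematic agents, Tron, Afsari and Vidal \cite{TAV} remove such states by reshaping the coupling, with a tuning that depends on the network.

The closest work is that of Li, Feng and Tayebi \cite{LFT}. Their Theorem~1 gives almost global synchronization to a time-varying reference with a smooth observer on $\SO$. Its proof requires the graph, leader included, to be a tree, and it requires the torque to cancel a gyroscopic term. They leave open whether the cancellation can be dropped, and they list more general graphs as future work in \cite{LFT0}.

This paper removes both restrictions without adding any state or message to their scheme. The contributions are the following.
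\begin{enumerate}
\item We give one assignment of constant gains that works on every connected undirected graph of every size. It also works on every leader-rooted digraph in which no one-way edge lies on a directed cycle. For the references of \cite{LFT}, almost every solution converges exponentially, with or without gyroscopic cancellation (Theorem~\ref{th1}).
\item We determine the price of not knowing the graph. Among gain matrices with bounded condition numbers, the smallest ratio of largest to smallest gain with which this observer works on all connected undirected graphs is $N^{\Theta(N)}$. We also show that trees are the only undirected graphs on which all gains work (Theorem~\ref{th2}).
\item The same gains extend the observerless law of \cite{LFT} for constant references to the graphs of item 1 (Theorem~\ref{th3}).
\end{enumerate}

Sections~\ref{s2} and \ref{s3} set up the problem, and Section~\ref{s4} states three lemmas. Sections~\ref{s5} and \ref{s6} treat time-varying and constant references, and Section~\ref{s7} concludes. The proofs are in the appendices.

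\section{Preliminaries}\label{s2}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $I$ for an identity matrix, and $e_1,e_2,e_3$ for the standard basis of $\mathbb{R}^3$. For $x\in\mathbb{R}^3$ and $B\in\mathbb{R}^{3\times3}$, define $x^\times$ and $\psi(B)\in\mathbb{R}^3$ by $x^\times y=x\times y$ and $\psi(B)^\times=\frac12(B-B^\top)$. The rotation by $\theta$ about a unit vector $u$ is $\mathcal{R}(\theta,u)$. For $A=A^\top\ge0$, put $\|Z\|_A^2=\tr(Z^\top AZ)$. This quantity does not change when $Z$ is multiplied on the right by a rotation. For $Q,Q'\in\SO$,
\begin{align}
\tr(Bx^\times)&=-2x^\top\psi(B),\label{id1}\\
\tr(A(I-QQ'^\top))&=\tfrac12\|Q-Q'\|_A^2,\label{id2}\\
\|\mathcal{R}(\theta,u)-I\|^2&=8\sin^2(\theta/2)\le2\theta^2.\label{id3}
\end{align}

A \emph{second-order critical point} is a critical point with positive semidefinite Hessian. Null sets refer to products of Haar and Lebesgue measures. An equilibrium is \emph{almost globally asymptotically stable} (AGAS) if it is stable and attracts all initial conditions outside a null set. Local exponential stability is always meant uniformly in the initial time.

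\subsection{Graph Theory}
The followers form the set $\mathcal{V}=\{1,\dots,N\}$, and the leader is vertex $0$. In the digraph $\mathcal{G}_0$ on $\mathcal{V}_0=\mathcal{V}\cup\{0\}$, an edge $(j,i)$ with $j\ne i$ means that $i$ receives information from $j$. The set of such $j$ is $\mathcal{N}_i$, and it may contain $0$. No edge enters $0$.

An edge is \emph{two-way} if its reverse is also an edge. The network is \emph{undirected} if all edges between followers are two-way. In that case, forgetting directions gives a simple graph on $\mathcal{V}_0$, the \emph{augmented graph}. Edges of undirected graphs and multigraphs are called \emph{links}.

\section{Problem Formulation}\label{s3}

Follower $i$ has attitude $R_i\in\SO$, body angular velocity $\omega_i$, inertia $J_i=J_i^\top>0$ and torque $\tau_i$, with
\begin{equation}\label{body}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
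\end{equation}
The reference satisfies
\begin{equation}\label{leader}
\dot R_0=R_0\omega_0^\times,\qquad\dot\omega_0=\sigma_0,\qquad\dot\sigma_0=P\sigma_0,
\end{equation}
where $P\in\mathbb{R}^{3\times3}$ is known to the followers.

\begin{assumption}\label{a1}
Every follower is reachable from $0$ in $\mathcal{G}_0$, and every edge that lies on a directed cycle is two-way.
\end{assumption}

\begin{assumption}\label{a2}
No eigenvalue of $P$ has positive real part, and $\omega_0$ is bounded.
\end{assumption}

Assumption~\ref{a2} covers the references of \cite{LFT}. For an undirected network, Assumption~\ref{a1} says only that the augmented graph is connected. This is necessary, because an unreachable follower moves independently of the reference. Assumption~\ref{a1} also holds for every acyclic digraph rooted at the leader.

Under Assumption~\ref{a1} the followers split into ordered \emph{layers}, such that edges inside a layer are two-way and all other edges between followers go from an earlier layer to a later one. For an undirected network we take the single layer $\mathcal{V}$. Otherwise we take the strongly connected components in topological order.

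For a layer $\mathcal{C}$, let $\mathcal{G}_{\mathcal{C}}$ be the following multigraph on $\mathcal{C}\cup\{0\}$. It has one link for each two-way pair inside $\mathcal{C}$, and one link $\{0,i\}$ for each edge $(j,i)$ with $i\in\mathcal{C}$ and $j\notin\mathcal{C}$. Reachability makes $\mathcal{G}_{\mathcal{C}}$ connected. For an undirected network it is the augmented graph.

\begin{problem}\label{p1}
Under Assumptions~\ref{a1} and \ref{a2}, achieve almost global synchronization to $R_0(t)$ with a smooth distributed scheme whose attitude estimates lie in $\SO$ and whose gains depend on neither $\mathcal{G}_0$ nor $N$.
\end{problem}

\begin{problem}\label{p2}
For a constant $R_0$, do the same without an observer.
\end{problem}

\section{Useful Lemmas}\label{s4}

The first lemma reduces the dynamical question to one about critical points. Let $\Phi:\SO^n\to\mathbb{R}$ be real analytic. Define its gradient $g(X)\in\mathbb{R}^{3n}$ by requiring $\frac{d}{dt}\Phi(X)=y^\top g(X)$ whenever $\dot X_k=X_ky_k^\times$ for all $k$. Consider, for $t\ge0$,
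\begin{equation}\label{gen}
\begin{aligned}
\dot X_k&=X_ky_k^\times,\qquad k=1,\dots,n,\\
M\dot y&=-g(X)-Dy+S(t,X,y)y+d(t,X),
\end{aligned}
\end{equation}
where $M$ and $D$ are constant, symmetric and positive definite, and $S$ and $d$ are continuous. Put $E=\Phi+\frac12y^\top My$ and $d_0=\lambda_{\min}(D)$.

\begin{lemma}\label{l1}
Suppose that $S$ is skew-symmetric, and that on each set $\{\|y\|\le Y\}$ it is bounded and Lipschitz in $(X,y)$, uniformly in $t$. Suppose that the norm and the Lipschitz constant of $d(t,\cdot)$ are at most $r(t)=r_0e^{-\alpha t}$, where $r_0\ge0$ and $\alpha>0$. Then:
\begin{enumerate}
\item Every solution exists for all $t\ge0$, satisfies $E(t)\le E(0)+r_0^2/(8\alpha d_0)$, and converges to a point $(X_\infty,0)$ with $g(X_\infty)=0$.
\item For almost every initial condition, $X_\infty$ is a second-order critical point of $\Phi$. If $r_0=0$, the equilibria at the other critical points are unstable.
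\item Let $X_*$ be a critical point with positive definite Hessian, and put $\ell=\|X-X_*\|+\|y\|+r$. There are $c,\gamma,\rho>0$ such that $\ell(0)\le\rho$ implies $\ell(t)\le ce^{-\gamma t}\ell(0)$. They depend only on $\Phi,X_*,M,D,\alpha$ and a bound for $S$ on $\{\|y\|\le1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{apA}.\end{proof}

The system is time-varying and its equilibria may be degenerate, so the autonomous stable manifold theorem does not give item 2. We use an indefinite quadratic form, in the spirit of the Kelvin--Tait--Chetaev theorem, and the countable covering argument of \cite{PP}. Item 1 follows the \L ojasiewicz method of \cite{HJ,CJ}.

Next, take a connected loopless multigraph on $\mathcal{C}\cup\{0\}$ with a matrix $A_e=A_e^\top>0$ on each link $e$. Its \emph{potential} is
\begin{equation}\label{U}
U(Q)=\frac12\sum_{e=\{i,j\}}\|Q_i-Q_j\|_{A_e}^2 .
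\end{equation}
Critical points refer to the variables $Q_i\in\SO$, $i\in\mathcal{C}$, with $Q_0=I$. We write $\mathbf{I}$ for the configuration in which every $Q_i$ equals $I$.

\begin{lemma}\label{l2}
Let $Q$ be a second-order critical point of $U$. For any $\mathcal{S}\subset\mathcal{C}\cup\{0\}$ and any $R\in\SO$, replacing $Q_i$ by $Q_iR$ for all $i\in\mathcal{S}$ does not decrease the sum in \eqref{U}.
\end{lemma}
\begin{proof}See Appendix~\ref{apB}.\end{proof}

Infinitesimal rotations of one side of a cut are a standard stability test for phase oscillators \cite{Taylor}. Lemma~\ref{l2} allows rotations of any size. It rests on the quaternion form of a linear function on $\SO$, known from Davenport's method \cite{MC}. We apply it with the weights
\begin{equation}\label{w}
w_l=\frac{1}{100^{\,l}\,l!},\qquad l\ge1 .
\end{equation}

\begin{lemma}\label{l3}
The Hessian of $U$ at $\mathbf{I}$ is positive definite. Under either of the following conditions, $\mathbf{I}$ is the only second-order critical point of $U$.
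\begin{enumerate}
\item[(a)] Each link has a level in $\{1,2,\dots\}$. There are at most $l$ links of level $l$, they share an endpoint, and they satisfy $w_lI\le A_e\le2w_lI$.
\item[(b)] There is a spanning tree in which every link $e$ satisfies
\[
\lambda_{\min}(A_e)>\sum_f(2h_f+1)\lambda_{\max}(A_f).
\]
Here $f$ runs over the non-tree links whose ends are joined by a tree path through $e$, and $h_f$ is the length of that path.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{apC}.\end{proof}

\section{Observer-based Synchronization to a Time-varying Reference}\label{s5}

\subsection{Distributed observer design}
We use the observer of \cite{LFT}, with the convention $(\hat R_0,\hat\omega_0,\hat\sigma_0)=(R_0,\omega_0,\sigma_0)$:
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat R}_i&=\hat R_i\hat\omega_i^\times,\\
\dot{\hat\omega}_i&=\hat\sigma_i-k_R\sum_{j\in\mathcal{N}_i}\hat R_j^\top\psi(A_{ij}\hat R_i\hat R_j^\top)\\
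&\quad-k_\omega\sum_{j\in\mathcal{N}_i}(\hat\omega_i-\hat\omega_j),\\
\dot{\hat\sigma}_i&=P\hat\sigma_i-k_\sigma\sum_{j\in\mathcal{N}_i}(\hat\sigma_i-\hat\sigma_j).
\end{aligned}
\end{equation}
Here $\hat R_i\in\SO$, the scalars $k_R,k_\omega,k_\sigma$ are positive, $A_{ij}=A_{ij}^\top>0$, and $A_{ij}=A_{ji}$ on two-way edges. Each link of $\mathcal{G}_{\mathcal{C}}$ inherits the matrix of its edge, and $U_{\mathcal{C}}$ denotes the resulting potential. We consider two rules for the matrices.

\smallskip
\noindent\emph{Index rule.} On every edge $(j,i)$,
\begin{equation}\label{rule}
w_{\max\{i,j\}}I\le A_{ij}\le2w_{\max\{i,j\}}I .
\end{equation}

\noindent\emph{Tree rule.} Every $\mathcal{G}_{\mathcal{C}}$ satisfies condition (b) of Lemma~\ref{l3}, once parallel links have been merged by adding their matrices.
\smallskip

The index rule is met, for example, by $A_{ij}=w_{\max\{i,j\}}\mathrm{diag}(1,\frac32,2)$. An agent needs only its own index and those of its neighbors. In particular, no gain changes when links or agents are added or lost. The tree rule imposes nothing when the augmented graph is a tree, which is the setting of \cite{LFT}, or when $\mathcal{G}_0$ has no directed cycle.

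Define the errors
\[
Q_i=\hat R_iR_0^\top,\quad v_i=R_0(\hat\omega_i-\omega_0),\quad\tilde\sigma_i=\hat\sigma_i-\sigma_0 .
\]
Since $\hat R_i\hat R_j^\top=Q_iQ_j^\top$ and $R_0\hat R_j^\top=Q_j^\top$, they satisfy
\begin{equation}\label{oe}
\begin{aligned}
\dot Q_i&=Q_iv_i^\times,\\
\dot v_i&=(R_0\omega_0)^\times v_i+R_0\tilde\sigma_i-k_\omega\sum_{j\in\mathcal{N}_i}(v_i-v_j)\\
&\quad-k_R\sum_{j\in\mathcal{N}_i}Q_j^\top\psi(A_{ij}Q_iQ_j^\top),\\
\dot{\tilde\sigma}_i&=P\tilde\sigma_i-k_\sigma\sum_{j\in\mathcal{N}_i}(\tilde\sigma_i-\tilde\sigma_j).
\end{aligned}
\end{equation}

\subsection{Distributed control design}
Put $\bar R_i=\hat R_i^\top R_i$, $\eta_i=\bar R_i^\top\hat\omega_i$ and $\bar\omega_i=\omega_i-\eta_i$. The torque is
\begin{equation}\label{tau}
\tau_i=\eta_i\times J_i\eta_i+J_i\bar R_i^\top\dot{\hat\omega}_i-k_{\bar R}\psi(\bar A_i\bar R_i)-k_{\bar\omega}\bar\omega_i,
\end{equation}
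where $k_{\bar R},k_{\bar\omega}>0$, $\bar A_i=\bar A_i^\top>0$, and $\dot{\hat\omega}_i$ is given by \eqref{obs}. From $\dot\eta_i=\eta_i\times\bar\omega_i+\bar R_i^\top\dot{\hat\omega}_i$ we obtain
\begin{equation}\label{te}
\begin{aligned}
\dot{\bar R}_i&=\bar R_i\bar\omega_i^\times,\\
J_i\dot{\bar\omega}_i&=\Sigma_i\bar\omega_i-k_{\bar R}\psi(\bar A_i\bar R_i)-k_{\bar\omega}\bar\omega_i,
\end{aligned}
\end{equation}
with the skew-symmetric matrix
\[
\Sigma_i=(J_i\bar\omega_i+J_i\eta_i)^\times-\eta_i^\times J_i-J_i\eta_i^\times .
\]

\begin{remark}
The torque \eqref{tau} is the uncompensated torque (20) of \cite{LFT}, for which only local stability is claimed there when the reference varies.\footnote{The signs of $\eta_i\times J_i\eta_i$ and $(J_i\eta_i)^\times$ used here come from direct differentiation. The opposite signs in (15)--(16) of \cite{LFT} appear to be misprints.} Theorem~1 of \cite{LFT} adds $-\Sigma_i\bar\omega_i$ to make \eqref{te} autonomous. For a single body, Lee \cite{Lee} states almost global stability of a similar tracking law, arguing from instability of the undesired equilibria and the dimension of their stable manifolds. Lemma~\ref{l1} proves the null-set property for time-varying systems, and it covers \eqref{oe} as well as \eqref{te}.
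\end{remark}

\subsection{Stability analysis}
The \emph{desired equilibrium} of \eqref{oe}, \eqref{te} is $Q_i=\bar R_i=I$ and $v_i=\tilde\sigma_i=\bar\omega_i=0$ for all $i$.

\begin{theorem}\label{th1}
Consider \eqref{body}, \eqref{leader} with the observer \eqref{obs} and the torque \eqref{tau}. Let Assumptions~\ref{a1} and \ref{a2} hold, and let the $A_{ij}$ satisfy the index rule or the tree rule. For all positive scalar gains:
\begin{enumerate}
\item Every solution of \eqref{oe}, \eqref{te} exists for all $t\ge0$ and is bounded. If the network is undirected, every solution converges to an equilibrium, and all undesired equilibria are unstable.
\item The desired equilibrium is AGAS and locally exponentially stable.
\item There is $\gamma>0$ such that, for almost every initial condition,
\[
\|R_i(t)-R_0(t)\|+\|\omega_i(t)-\omega_0(t)\|\le ce^{-\gamma t}
\]
for all $i\in\mathcal{V}$ and $t\ge0$, with $c$ depending on the initial condition.
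\end{enumerate}
The same holds if $-\Sigma_i\bar\omega_i$ is added to \eqref{tau}.
\end{theorem}
\begin{proof}See Appendix~\ref{apD}.\end{proof}

With the index rule, Theorem~\ref{th1} solves Problem~\ref{p1}. Unlike \cite{LFT}, it does not need gain matrices with distinct eigenvalues.

\subsection{Limits on the gains}
The \emph{spread} of a family of gain matrices is
\[
\kappa=\max\lambda_{\max}(A_{ij})\big/\min\lambda_{\min}(A_{ij}).
\]
We say that the matrices \emph{fail} on a network if the following holds for all positive scalar gains, all references satisfying Assumption~\ref{a2} and both torques: there is a nonempty open set of initial conditions from which some $R_iR_0^\top$ does not tend to $I$.

\begin{theorem}\label{th2}
Consider undirected networks with connected augmented graphs.
\begin{enumerate}
\item The desired equilibrium is AGAS for all gain matrices if and only if the augmented graph is a tree. On any other such graph, some matrices with three distinct eigenvalues each fail.
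\item If the augmented graph is a cycle, all gain matrices with $\kappa<(N+1)/\pi^2$ fail.
\item For each $\beta\ge1$ there is $c_\beta>0$ with the following property for all large $N$. Attach to every pair of vertices of $\mathcal{V}_0$ a gain matrix with condition number at most $\beta$. If this family has spread $\kappa<N^{c_\beta N}$, then it fails on some connected augmented graph on $\mathcal{V}_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{apE}.\end{proof}

\begin{remark}
The index rule has $\kappa\le2\cdot100^{N-1}N!=N^{(1+o(1))N}$. By item 3, the order $N\log N$ of $\log\kappa$ is optimal among graph-independent gains with bounded condition numbers. Since some of the gains are tiny, slow convergence should be expected for large $N$, and we claim no bound on $\gamma$.

Knowing the graph helps a great deal. A connected graph with $N+1$ vertices and $m$ links has a spanning tree with $\sum_fh_f=O(m\log N\log\log N)$ \cite{AN}. Put $(1+3\sum_fh_f)I$ on its links and $I$ on the others. The tree rule then holds with $\kappa=O(m\log N\log\log N)$. On cycles this is optimal up to the logarithmic factors, by item 2.
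\end{remark}

\begin{remark}
The analysis in \cite{LFT} uses that the augmented graph has exactly $N$ links. This is stronger than acyclicity of the follower graph. For example, the follower path $1,2,3$ with agents $1$ and $2$ informed has a triangle through the leader. Item 1 shows that the stronger condition is needed when the gains are arbitrary.
\end{remark}

\section{Synchronization to a Constant Reference}\label{s6}

For a constant $R_0$, consider the observerless law of \cite{LFT,LFT0},
\begin{equation}\label{static}
\tau_i=-k_R\sum_{j\in\mathcal{N}_i}\psi(A_{ij}R_j^\top R_i)-k_\omega\omega_i .
\end{equation}
It uses only relative attitudes and the agent's own angular velocity. With the index rule it solves Problem~\ref{p2}.

\begin{theorem}\label{th3}
Let $R_0$ be constant, let Assumption~\ref{a1} hold, and let the $A_{ij}$ satisfy the index rule or the tree rule. For all $k_R,k_\omega>0$, the equilibrium $R_i=R_0$, $\omega_i=0$, $i\in\mathcal{V}$, of \eqref{body}, \eqref{static} is AGAS and locally exponentially stable.
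\end{theorem}
\begin{proof}See Appendix~\ref{apF}.\end{proof}

\section{Conclusion}\label{s7}

The scheme of \cite{LFT} needs neither a tree nor gyroscopic cancellation. A single assignment of constant gains makes it almost globally convergent on every connected undirected graph. For gain matrices with bounded condition numbers, this independence of the graph costs a spread of $N^{\Theta(N)}$. Our results do not cover one-way edges on directed cycles, persistently switching graphs or delays. It also remains open whether strongly anisotropic gain matrices can reduce the spread.

\appendices

\section{Proof of Lemma \ref{l1}}\label{apA}

\emph{Item 1.} Since $S$ is skew-symmetric,
\[
\dot E=-y^\top Dy+y^\top d\le-d_0\|y\|^2+r\|y\|\le\frac{r^2}{4d_0}.
\]
Integration gives the energy bound. Hence $\|y\|\le Y$ for some $Y$, and the solution exists for all $t\ge0$.

Write $\dot g=G(X)y$, where $G$ is bounded. On $\{\|y\|\le Y\}$, Young's inequality gives
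\begin{align*}
\tfrac{d}{dt}(g^\top My)&=y^\top G^\top My-\|g\|^2+g^\top((S-D)y+d)\\
&\le-\tfrac12\|g\|^2+c_1(\|y\|^2+r^2).
\end{align*}
Also $\dot E\le-\frac{d_0}{2}\|y\|^2+\frac{r^2}{2d_0}$. Put
\[
V=E+\varepsilon g^\top My+Kr^2,\qquad z=(\|g\|^2+\|y\|^2+r^2)^{1/2}.
\]
For small $\varepsilon>0$ and large $K$, there is $c_2>0$ with
\begin{equation}\label{Vd}
\dot V\le-c_2z^2 .
\end{equation}
As $V$ is bounded below, it decreases to a limit $V_\infty$. The function $z^2$ is integrable and has a bounded derivative, so $z\to0$. Therefore $\Phi(X(t))\to V_\infty$.

The \L ojasiewicz inequality \cite{Loj} states that a real analytic function $f$ satisfies $|f-f(x_0)|^\theta\le c\|\nabla f\|$ near any point $x_0$, for some $c>0$ and $\theta\in[\frac12,1)$. Cover the compact set $\{\Phi=V_\infty\}$ by finitely many such neighborhoods and take the largest exponent. This gives $|\Phi-V_\infty|^\theta\le c\|g\|$ whenever $|\Phi-V_\infty|$ is small.

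Since $|V-\Phi|=O(z^2)$ and $2\theta\ge1$, we get $(V-V_\infty)^\theta\le c_3z$ for large $t$. If $V$ reaches $V_\infty$ in finite time, then $z=0$ afterwards by \eqref{Vd}. Otherwise, for large $t$,
\[
-\tfrac{d}{dt}(V-V_\infty)^{1-\theta}\ge(1-\theta)\frac{c_2}{c_3}\,z .
\]
In both cases $\int_0^\infty\|y\|\,dt<\infty$, so $X$ converges. Its limit is critical because $z\to0$.

\emph{Item 2.} Let $X_*$ be a critical point that is not second-order critical. Use coordinates $X_k=X_{*,k}\exp(\xi_k^\times)$, and let $H$ be the Hessian of $\Phi$ at $\xi=0$. It has an eigenvector $u$ with a negative eigenvalue. We have $\dot\xi=\Lambda(\xi)y$, with $\Lambda$ smooth and $\Lambda(0)=I$. Hence $g=\Lambda^\top\nabla_\xi\Phi$ has derivative $H$ at $\xi=0$. Put $S_*(t)=S(t,X_*,0)$.

Let $\mathcal{B}$ be the ball $\|(\xi,y)\|\le\rho$, where $\rho\le1$ is chosen below, and let $T\ge0$ satisfy $r(T)\le\rho$. For $t\ge T$, the terms $(\Lambda-I)y$, $g-H\xi$, $(S-S_*)y$ and $d$ have Lipschitz constants $O(\rho)$ on $\mathcal{B}$, uniformly in $t$. So the difference $\Delta=(p,q)$ of two solutions in $\mathcal{B}$ satisfies
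\begin{equation}\label{diff}
\begin{aligned}
\dot p&=q+O(\rho\|\Delta\|),\\
M\dot q&=-Hp-Dq+S_*(t)q+O(\rho\|\Delta\|).
\end{aligned}
\end{equation}

First omit the $O(\cdot)$ terms. Put $s=(\|Hp\|^2+\|q\|^2)^{1/2}$ and
\[
W_0=\tfrac12p^\top Hp+\tfrac12q^\top Mq+\varepsilon'(Hp)^\top Mq .
\]
Because $S_*$ is skew-symmetric and bounded, for small $\varepsilon'>0$ there is $c_4>0$ with
\begin{align*}
\dot W_0&=-q^\top Dq-\varepsilon'\|Hp\|^2+\varepsilon'q^\top HMq\\
&\quad+\varepsilon'(Hp)^\top(S_*-D)q\ \le\ -c_4s^2 .
\end{align*}
Since $H$ is symmetric and invertible on its range, $|W_0|\le c_5s^2$ for some $c_5>0$. Let $p_0$ be the orthogonal projection of $p$ onto $\ker H$, and set
\[
W=W_0+\delta\|p_0\|^2,\qquad\lambda=\frac{c_4}{2c_5},\qquad\delta=\frac{\lambda c_4}{8}.
\]
Then
\begin{align*}
\dot W-\lambda W&\le-\tfrac{c_4}{2}s^2+2\delta\|p_0\|s-\lambda\delta\|p_0\|^2\\
&\le-\tfrac{c_4}{4}s^2-\tfrac{\lambda\delta}{2}\|p_0\|^2 .
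\end{align*}
The last expression is negative definite in $\Delta$ and does not depend on $\rho$. The omitted terms contribute $O(\rho\|\Delta\|^2)$. We can therefore fix $\rho$ so that $\dot W\le\lambda W$ along \eqref{diff}.

Let $\mathcal{Z}_T$ be the closed set of states at time $T$ whose solutions stay in $\mathcal{B}$ for all $t\ge T$. Suppose two of its points differ by a nonzero multiple of $(u,0)$. Then $W(T)<0$, so $W(t)\le e^{\lambda(t-T)}W(T)\to-\infty$. This is impossible because $\Delta$ is bounded. Thus $\mathcal{Z}_T$ meets every line parallel to $(u,0)$ at most once, and it is null by Fubini's theorem. If $r_0=0$ we may take $T=0$, which proves that $(X_*,0)$ is unstable.

The backward flow from time $T$ to time $0$ is locally Lipschitz on its open domain. Hence the initial conditions that reach $\mathcal{Z}_T$ at time $T$ form a null set. By the Lindel\"of property, the interiors of countably many balls $\mathcal{B}$ cover all the points $(X_*,0)$ under consideration. A solution that converges to one of these points stays in one of these balls from some integer time $T$ on, and $T$ can be taken as large as needed. Its initial condition thus lies in a fixed countable union of null sets.

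\emph{Item 3.} Near $X_*$, both $\Phi-\Phi(X_*)$ and $\|g\|^2$ are bounded above and below by positive multiples of $\|X-X_*\|^2$. Construct $V$ with $Y=1$ and with $\varepsilon$ small enough. Then $V-\Phi(X_*)$ and $z^2$ are both comparable to $\ell^2$ when $\ell$ is small. By \eqref{Vd}, the small local sublevel sets of $V$ are invariant, and $V-\Phi(X_*)$ decays exponentially in them. The constants depend only on the stated data. \qed

\section{Proof of Lemma \ref{l2}}\label{apB}

The sum in \eqref{U} is invariant under a common right rotation of all vertices. So rotating $\mathcal{S}$ by $R$ has the same effect as rotating its complement by $R^\top$, and we may assume $0\notin\mathcal{S}$.

Let $f(R)$ be the value of $U$ after the rotation. Only the links leaving $\mathcal{S}$ change, and by \eqref{id2} their terms are affine in $R$. Since $Q$ is second-order critical for $U$, the point $R=I$ is second-order critical for $f$.

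The covering of $\SO$ by unit quaternions is a local diffeomorphism, and the entries of $R$ are quadratic forms in the quaternion $q$. So $f$ pulls back to $q^\top Fq$ on the unit sphere, for a symmetric $4\times4$ matrix $F$. At a critical point $Fq=\mu q$, and the Hessian is $2(F-\mu I)$ on $q^\perp$. It is positive semidefinite only if $\mu=\lambda_{\min}(F)$. Hence $R=I$ minimizes $f$ globally. \qed

\section{Proof of Lemma \ref{l3}}\label{apC}

For $Q_i=\exp(\xi_i^\times)$ and $\xi_0=0$, the quadratic part of $U$ is $\frac12\sum_e\|(\xi_i-\xi_j)^\times\|^2_{A_e}$. It is positive definite because the multigraph is connected.

Suppose $Q\ne\mathbf{I}$ is second-order critical. For a link $f=\{i,j\}$, put $x_f=\|Q_i-Q_j\|$. If one end of $f$ is multiplied on the right by a rotation $R$ with $\|R-I\|=x$, then that end moves by $x$. The term of $f$ in $2U$ therefore grows by at most
\begin{equation}\label{grow}
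\lambda_{\max}(A_f)(2x_fx+x^2).
\end{equation}

\emph{Condition (a).} Let $\chi_k$ be the largest $x_f$ on level $k$, with $\chi_k=0$ if that level is empty. Choose $l$ to maximize $9^{-l}\chi_l$, and put $x=\chi_l$. Then $x>0$ by connectivity, and
\[
\chi_k\le9^{k-l}x\quad\text{for all }k .
\]
Let $o$ be a common endpoint of level $l$, and let $\{i,o\}$ be a link of that level with $\|Q_i-Q_o\|=x$. Let $\mathcal{S}$ be the component of $i$ in the subgraph formed by the links of levels below $l$.

A simple path uses at most two links of each level. So every $j\in\mathcal{S}$ satisfies
\[
\|Q_j-Q_i\|\le2\sum_{k<l}\chi_k\le\frac x4 .
\]
In particular $o\notin\mathcal{S}$. Rotate $\mathcal{S}$ by $R=Q_i^\top Q_o$, for which $\|R-I\|=x$.

No link of level below $l$ leaves $\mathcal{S}$. A link of level $l$ that leaves $\mathcal{S}$ has the form $\{j,o\}$ with $j\in\mathcal{S}$, and there is at least one such link. Before the rotation, $\|Q_j-Q_o\|\ge3x/4$. Afterwards, $\|Q_jR-Q_o\|=\|Q_j-Q_i\|\le x/4$. So level $l$ lowers $2U$ by at least
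\[
\tfrac9{16}w_lx^2-\tfrac2{16}w_lx^2=\tfrac7{16}w_lx^2 .
\]
For $k>l$, \eqref{w} gives $kw_k\le100^{l-k}w_l$. By \eqref{grow}, the levels above $l$ raise $2U$ by at most
\[
\sum_{k>l}2kw_k(2\cdot9^{k-l}+1)x^2\le2\Big(\frac{18}{91}+\frac1{99}\Big)w_lx^2 .
\]
The coefficient is less than $0.42$, and $0.42<7/16$. So $U$ decreases, which contradicts Lemma~\ref{l2}.

\emph{Condition (b).} Let $e=\{i,j\}$ maximize $x_e$ over the tree links, and put $x=x_e>0$. Then $x_f\le h_fx$ for every non-tree link $f$. Delete $e$ from the tree, and rotate the side containing $i$ by $Q_i^\top Q_j$. The term of $e$ in $2U$ drops by at least $\lambda_{\min}(A_e)x^2$. By \eqref{grow}, the other links across the cut add at most $\sum_f(2h_f+1)\lambda_{\max}(A_f)x^2$. Again $U$ decreases, which contradicts Lemma~\ref{l2}. \qed

\section{Proof of Theorem \ref{th1}}\label{apD}

\emph{Boundedness.} Define $\mathcal{L}\in\mathbb{R}^{N\times N}$ by $\mathcal{L}_{ii}=|\mathcal{N}_i|$, $\mathcal{L}_{ij}=-1$ for followers $j\in\mathcal{N}_i$, and $\mathcal{L}_{ij}=0$ otherwise. Ordered by layers, $\mathcal{L}$ is block triangular. Its diagonal block $\mathcal{L}_{\mathcal{C}}$ is symmetric, with quadratic form $\sum(x_i-x_j)^2$ over the links of $\mathcal{G}_{\mathcal{C}}$, where $x_0=0$. Hence $\mathcal{L}_{\mathcal{C}}>0$, and all eigenvalues of $\mathcal{L}$ are positive.

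The equation for $\tilde\sigma$ has the matrix $I\otimes P-k_\sigma\mathcal{L}\otimes I$. Each of its eigenvalues is an eigenvalue of $P$ minus $k_\sigma$ times an eigenvalue of $\mathcal{L}$. So $\tilde\sigma$ decays exponentially for every $k_\sigma>0$. The vector of the differences $\hat\omega_i-\omega_0$ obeys a linear equation with the Hurwitz matrix $-k_\omega\mathcal{L}\otimes I$ and bounded forcing. Thus $v_i$ and $\hat\omega_i$ are bounded. Finally, the energy
\begin{equation}\label{ten}
\tfrac12k_{\bar R}\tr(\bar A_i(I-\bar R_i))+\tfrac12\bar\omega_i^\top J_i\bar\omega_i
\end{equation}
does not increase along \eqref{te}. So all solutions are bounded and exist for all $t\ge0$.

\emph{Cascade structure.} We view the error system as a cascade of stages: first $\tilde\sigma$, then the layers in order, then the $N$ tracking systems.

By \eqref{id1} and \eqref{id2}, varying $Q_i$ with $\dot Q_i=Q_iy_i^\times$ changes $\frac12\|Q_i-Q_j\|^2_{A_{ij}}$ at the rate $2y_i^\top Q_j^\top\psi(A_{ij}Q_iQ_j^\top)$. So the variables $(Q_i,v_i)_{i\in\mathcal{C}}$ of a layer obey \eqref{gen} with
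\begin{gather*}
\Phi=\tfrac12k_RU_{\mathcal{C}},\quad M=I,\quad D=k_\omega\mathcal{L}_{\mathcal{C}}\otimes I,\\
S=I\otimes(R_0\omega_0)^\times,
\end{gather*}
and
\begin{align*}
d_i=R_0\tilde\sigma_i+\sum_{j\in\mathcal{N}_i\setminus\mathcal{C}}\big[&k_\omega v_j+k_R\psi(A_{ij}Q_i)\\
&-k_RQ_j^\top\psi(A_{ij}Q_iQ_j^\top)\big].
\end{align*}
The term $j=0$ vanishes. The norm of $d$, and its Lipschitz constant in $(Q_i)_{i\in\mathcal{C}}$, are at most a constant times the distance of the earlier stages from their desired values.

The tracking system \eqref{te} is also of the form \eqref{gen}. Here $\Phi$ is the first term of \eqref{ten}, $M=J_i$, $D=k_{\bar\omega}I$, $S=\Sigma_i$ and $d=0$. The hypotheses on $S$ hold because $\hat\omega_i$ is a bounded continuous function of time, determined by the earlier stages. For the compensated torque, take $S=0$.

\emph{Critical points.} Under the index rule, give the link that comes from the edge $(j,i)$ the level $\max\{i,j\}$. There are at most $l$ links of level $l$ in $\mathcal{G}_{\mathcal{C}}$. They share the endpoint $l$ if $l\in\mathcal{C}$, and the endpoint $0$ otherwise. So Lemma~\ref{l3}(a) applies. Under the tree rule Lemma~\ref{l3}(b) applies, since merging parallel links does not change $U_{\mathcal{C}}$. Each tracking potential belongs to a graph with one link, so Lemma~\ref{l3}(b) applies to it as well. In every layer and every tracking system, the identity is therefore a nondegenerate minimum and the only second-order critical point.

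\emph{Item 2.} We show by induction that the first $s$ stages form a locally exponentially stable and AGAS system. This holds for $\tilde\sigma$. Assume it for the first $s$ stages, with local rate $\alpha$.

Suppose these stages start close to their desired values at a time $t_0$. Then the next stage satisfies the hypotheses of Lemma~\ref{l1} with time origin $t_0$, and $r_0$ is proportional to their initial error. The bound for $S$ on $\{\|y\|\le1\}$ is uniform over these initial errors and over $t_0$. Item 3 of Lemma~\ref{l1} gives local exponential stability of the first $s+1$ stages. In particular, their basin of attraction is open, hence measurable.

Now fix any initial condition in the basin of the first $s$ stages. Its solution converges exponentially, so Lemma~\ref{l1} applies to the next stage. By items 1 and 2 of that lemma, this stage tends to its desired value from almost every initial condition. Fubini's theorem completes the induction.

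\emph{Item 1.} Boundedness was shown above. For an undirected network there is one layer, and $d_i=R_0\tilde\sigma_i$ decays exponentially from every initial condition. So item 1 of Lemma~\ref{l1} applies to this layer and to each tracking system along every solution.

At an undesired equilibrium, either $Q\ne\mathbf{I}$ or some $\bar R_i\ne I$. Perturb only a stage where this occurs. Then $r_0=0$ for that stage, and item 2 of Lemma~\ref{l1} gives instability.

\emph{Item 3.} Every attracted solution eventually converges at the local exponential rate. The claim follows from
\begin{align*}
R_i-R_0&=\hat R_i(\bar R_i-I)+(Q_i-I)R_0,\\
\omega_i-\omega_0&=\bar\omega_i+(\bar R_i^\top-I)\hat\omega_i+R_0^\top v_i .
\end{align*}
At $t=0$ the passage to the error variables is a diffeomorphism, so it preserves null sets. \qed

\section{Proof of Theorem \ref{th2}}\label{apE}

Let $U$ be the potential of the augmented graph. We say that $U$ has a \emph{trap} if there are $Q^\dagger$ and $b>U(Q^\dagger)$ such that no path in $\{U<b\}$ joins $Q^\dagger$ to $\mathbf{I}$.

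A trap makes the gains fail. To see this, note that the boundedness and cascade steps of Appendix~\ref{apD} use neither gain rule. Start with $Q$ near $Q^\dagger$ and with $v$ and $\tilde\sigma$ small. The energy bound of Lemma~\ref{l1} keeps $Q(t)$ in $\{U<b\}$. This set contains a path-connected neighborhood of $\mathbf{I}$, so $Q(t)$ does not tend to $\mathbf{I}$.

Take the energies \eqref{ten} small as well. They do not increase, and $I$ is the only critical point of a tracking potential with a small value. So $\bar R_i\to I$ by Lemma~\ref{l1}. Hence $\|R_iR_0^\top-Q_i\|\to0$, and synchronization fails on an open set.

For items 2 and 3 we use the homotopy idea of \cite{Markdahl}. Fix vertices $o_1,\dots,o_L$ in cyclic order, with $L\ge3$. Suppose that
\begin{equation}\label{half}
U(Q)<b\ \Longrightarrow\ \|Q_{o_p}-Q_{o_{p-1}}\|<2\sqrt2\ \text{ for all }p .
\end{equation}
By \eqref{id3}, consecutive rotations then differ by an angle below $\pi$. The shortest geodesics between them form a loop in $\SO$ that depends continuously on $Q\in\{U<b\}$. This loop is constant at $\mathbf{I}$. If $Q^\dagger_{o_p}=\mathcal{R}(2\pi p/L,e_3)$ up to a common right factor, the loop is a full turn and is not contractible. So \eqref{half} and $U(Q^\dagger)<b$ give a trap. The right factor serves only to make $Q^\dagger_0=I$.

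\subsection{Item 1}
On a tree the tree rule imposes nothing, so Theorem~\ref{th1} applies.

Otherwise, choose a connected spanning subgraph with exactly one cycle. Deleting three links of this cycle leaves three trees $\mathcal{T}_1\ni0$, $\mathcal{T}_2$ and $\mathcal{T}_3$. Each two of them are joined by one deleted link. Put $e_3e_3^\top$, $e_2e_2^\top$ and $e_1e_1^\top$ on the deleted links $\mathcal{T}_1\mathcal{T}_2$, $\mathcal{T}_1\mathcal{T}_3$ and $\mathcal{T}_2\mathcal{T}_3$, respectively. Put $I$ on the links of the three trees and $0$ on all other links. Let $U^0\ge0$ be the function \eqref{U} for these matrices.

At a zero of $U^0$, the configuration takes a constant value $Z_k$ on $\mathcal{T}_k$, with $Z_1=I$. The third row of $Z_2$ is $e_3^\top$, the second row of $Z_3$ is $e_2^\top$, and their first rows agree. That common row is orthogonal to $e_2$ and $e_3$, so it is $\pm e_1^\top$. Thus $U^0$ has exactly two zeros: $\mathbf{I}$, and the configuration $Q^\dagger$ with
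\[
Z_2=\mathrm{diag}(-1,-1,1),\qquad Z_3=\mathrm{diag}(-1,1,-1).
\]

Take a small closed ball around $Q^\dagger$ that misses $\mathbf{I}$. On its boundary, $U^0\ge2b$ for some $b>0$. Add $\varepsilon\,\mathrm{diag}(1,2,3)$ to the matrix of every link. For small $\varepsilon>0$, each matrix is positive definite with distinct eigenvalues, $U(Q^\dagger)<b$, and $U\ge2b$ on the boundary. This is a trap.

\subsection{Item 2}
Take all $L=N+1$ vertices in their cyclic order, and put $a=\min\lambda_{\min}(A_{ij})$. Then \eqref{half} holds with $b=4a$. By \eqref{id3}, the full turn has $U(Q^\dagger)\le4\pi^2\kappa a/(N+1)$, which is less than $4a$.

\subsection{Item 3}
Suppose the family fails on no connected graph on $\mathcal{V}_0$. Write $a_{ij}=\lambda_{\min}(A_{ij})$, so that $a_{ij}I\le A_{ij}\le\beta a_{ij}I$. Put
\[
L=\lceil316\beta\rceil,\qquad\nu=\lfloor N^{1/3}\rfloor,
\]
and take $N$ so large that $\nu\ge2$ and $4L\nu^2<N/3-1$. We will find order $N^2$ pairs of which only $O(N)$ can have their weights $a_{ij}$ within a factor $\nu$ of one another.

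\emph{Step 1: light pairs.} Let $k=\lceil N/3\rceil$, and let $\mu_i$ be the $k$-th smallest of the $N$ numbers $a_{ij}$, $j\ne i$. Fewer than $N/3$ of these numbers are below $\mu_i$. So for any $i\ne j$, more than $N/3-1$ other vertices $z$ satisfy
\begin{equation}\label{common}
a_{iz}\ge\mu_i\quad\text{and}\quad a_{jz}\ge\mu_j .
\end{equation}

Call $\{i,j\}$ \emph{light} if $a_{ij}\le\min\{\mu_i,\mu_j\}$. List the vertices by nondecreasing $\mu_i$. If $i$ is in position $s$, at least $k-s+1$ later vertices $j$ have $a_{ij}\le\mu_i$, and these pairs are light. So there are at least $k(k+1)/2\ge N^2/18$ light pairs.

For $a>0$, let $\mathcal{F}$ be the set of light pairs with $a/\nu\le a_{ij}\le a$. Steps 2--4 show that
\begin{equation}\label{window}
|\mathcal{F}|\le2LN .
\end{equation}
Suppose instead that $|\mathcal{F}|>2LN$.

\emph{Step 2: bundles.} We claim that $\mathcal{F}$ contains $L$ vertex-disjoint \emph{bundles}, each a star or a matching with $\nu$ links.

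If at least $L$ vertices have degree at least $2L\nu$ in $\mathcal{F}$, take $L$ of them as centers and choose the leaves greedily. For each center at most $(L-1)(\nu+1)$ vertices are excluded, so this succeeds.

Otherwise, delete the vertices of degree at least $2L\nu$. More than $LN$ pairs remain, and all degrees are below $2L\nu$. A maximal matching then has at least $N/(4\nu)\ge L\nu$ links, and we form the bundles from it.

The weights in each bundle sum to at least $a$, and each weight is at most $a$. Remove links until every sum lies in $[a,2a]$, and discard the vertices left without a link. Bundle $p$ is bipartite, with nonempty sides $\mathcal{X}_p$ and $\mathcal{Y}_p$ of size at most $\nu$. Each of its vertices $i$ has $\mu_i\ge a/\nu$, because its links are light.

\emph{Step 3: a ring of clusters.} Read $p$ modulo $L$, and choose $o_p\in\mathcal{Y}_p$. Join every other vertex $i$ of $\mathcal{Y}_p\cup\mathcal{X}_{p+1}$ to $o_p$ by $\nu$ paths $i,z,o_p$. For each path use a new middle vertex $z$ with $a_{iz}\ge a/\nu$ and $a_{o_pz}\ge a/\nu$. This is possible by \eqref{common}, since the bundles and paths use at most $2L\nu+2L\nu^2<N/3-1$ vertices.

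Let $\mathcal{K}_p$ consist of $\mathcal{Y}_p\cup\mathcal{X}_{p+1}$ and its middle vertices. Attach every unused vertex to $o_1$ as a leaf and add it to $\mathcal{K}_1$. The bundles, paths and leaves form a connected graph on $\mathcal{V}_0$. Bundle $p$ joins $\mathcal{K}_{p-1}$ to $\mathcal{K}_p$, and every other link stays inside a cluster $\mathcal{K}_p$.

\emph{Step 4: a trap.} Let $U$ be the potential of this graph, and let $Q$ be any configuration. Each path $i,z,o_p$ contributes at least $\frac{a}{4\nu}\|Q_i-Q_{o_p}\|^2$ to $U$. Therefore
\[
\|Q_i-Q_{o_p}\|\le2\sqrt{U/a},\qquad i\in\mathcal{Y}_p\cup\mathcal{X}_{p+1}.
\]
The weights of bundle $p$ sum to at least $a$, so one of its links $\{i,j\}$ has $\|Q_i-Q_j\|\le\sqrt{2U/a}$. Hence
\[
\|Q_{o_p}-Q_{o_{p-1}}\|\le(4+\sqrt2)\sqrt{U/a}.
\]
As $(4+\sqrt2)/2<2\sqrt2$, condition \eqref{half} holds with $b=a/4$.

Let $Q^\dagger$ equal $\mathcal{R}(2\pi p/L,e_3)$ on $\mathcal{K}_p$, up to a common right factor. Only the bundles contribute to its potential. By \eqref{id3} and $32\pi^2<316$,
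\[
U(Q^\dagger)\le L\cdot2\beta a\Big(\frac{2\pi}{L}\Big)^2=\frac{8\pi^2\beta a}{L}<\frac a4 .
\]
So the gains fail on this graph. This contradiction proves \eqref{window}.

\emph{Step 5: counting.} All weights are covered by at most $1+\log\kappa/\log\nu$ intervals of the form $[a/\nu,a]$. Step 1 and \eqref{window} give
\[
\frac{N^2}{18}\le2LN\Big(1+\frac{\log\kappa}{\log\nu}\Big).
\]
Thus $\log\kappa\ge(N/(36L)-1)\log\nu$. For large $N$ this gives $\kappa\ge N^{c_\beta N}$ with $c_\beta=1/(110L)$. \qed

\section{Proof of Theorem \ref{th3}}\label{apF}

The attitude terms in \eqref{static} are bounded, so the damping keeps each $\omega_i^\top J_i\omega_i$ bounded. Hence all solutions exist for all $t\ge0$.

Put $X_i=R_0^\top R_i$, so that $\dot X_i=X_i\omega_i^\times$. For a layer $\mathcal{C}$, let $\Phi(X)=\frac12k_RU_{\mathcal{C}}((X_i^\top)_{i\in\mathcal{C}})$. By \eqref{id2}, its terms are $\frac12k_R\tr(A_{ij}(I-X_j^\top X_i))$, with $X_j$ replaced by $I$ when $j\notin\mathcal{C}$. By \eqref{id1}, the gradient of such a term in $X_i$ is $k_R\psi(A_{ij}X_j^\top X_i)$.

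So the layer obeys \eqref{gen} with $y_i=\omega_i$, $M=\mathrm{diag}(J_i)$, $D=k_\omega I$, $S=\mathrm{diag}((J_i\omega_i)^\times)$ and
\[
d_i=k_R\sum_{j\in\mathcal{N}_i\setminus\mathcal{C}}\psi\big(A_{ij}(I-X_j^\top)X_i\big).
\]
This term vanishes in the first layer. In later layers, its norm and Lipschitz constant are at most a constant times the error of the earlier layers.

Transposition is an analytic diffeomorphism of $\SO$. By Lemma~\ref{l3}, applied as in Appendix~\ref{apD}, the identity is a nondegenerate minimum of $\Phi$ and its only second-order critical point. The induction for item 2 in Appendix~\ref{apD} now applies to the layers and proves the theorem. \qed

\end{document}
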